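# Perturbed optimization with arbitrary convex constraint sets: expansions of the optimal value along generic one-parameter families

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider one-parameter families of $C^2$ optimization problems with bounded feasible sets and a constraint $G(x,u)\in K$, where $K$ is any closed convex subset of a Banach space. After generic linear perturbations, we expand the optimal value without second-order sufficient conditions, uniqueness of multipliers, or assumptions on the curvature of $K$. Suppose first that $x$ lies in a separable Hilbert space and the data satisfy a Legendre-type condition. Then the min-max formula of convex programming gives the right derivative of the value at *every* parameter where the solutions satisfy the directional constraint qualification and the lower Dini derivative is finite. Where the solutions satisfy Robinson's condition, the value is locally a difference of convex functions. Suppose next that $x$ is finite dimensional and Robinson's condition holds jointly in $(x,u)$. Then, generically, Robinson's condition in $x$ fails at only finitely many points. When the solutions converge to such a point, the value and the solutions have square root expansions, with coefficients that may vanish. The last statement is false for two-parameter families.

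**Key words.** sensitivity analysis, marginal function, min-max formula, square root expansion, generic property, weak convexity

**AMS subject classifications.** 49J52, 49K40, 90C31, 90C34, 90C48

## 1. Introduction

This paper deals with the family of problems

$$(P_u)\qquad \min_x\{f(x,u)-\langle c,x\rangle:\ G(x,u)\in K\}.$$

The parameter $u$ is real, $x$ belongs to a separable Hilbert space $X$, and $K$ is a closed convex subset of a Banach space $Y$. The maps $f$ and $G$ are of class $C^2$ on $Z:=X\times\mathbb R$, whose points we write as $z=(x,u)$. The vector $c\in X$ is chosen once for the whole family, and $f_c$ denotes the resulting cost. We write $F(u)$, $v(u)$ and $S(u)$ for the feasible set, value and solution set, and put

$$\mathcal L(x,\lambda,u):=f_c(x,u)+\langle\lambda,G(x,u)\rangle,\qquad \Lambda(x,u):=\{\lambda\in N_K(G(x,u)):\ \mathcal L'_x(x,\lambda,u)=0\}.$$

A basic question of sensitivity analysis is to find the first term of $v(u+t)-v(u)$ as $t\downarrow0$. The usual hypotheses at a feasible point $z$ are Robinson's condition [18] and its weaker directional form:

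$$(CQ)\qquad 0\in\operatorname{int}[G(z)+G'_x(z)X-K],$$

$$(DCQ)\qquad 0\in\operatorname{int}[G(z)+G'(z)(X\times(0,\infty))-K].$$

Bonnans and Cominetti [4] (see also [5, §§1 and 4.1]) proved that if $x\in S(u)$ satisfies $(DCQ)$, then

$$\limsup_{t\downarrow0}\frac{v(u+t)-v(u)}t\le\sup_{\lambda\in\Lambda(x,u)}\mathcal L'_u(x,\lambda,u)<\infty,\tag{1.1}$$

with $\sup\emptyset=-\infty$. One would like this estimate to be exact:

$$\lim_{t\downarrow0}\frac{v(u+t)-v(u)}t=\min_{x\in S(u)}\ \sup_{\lambda\in\Lambda(x,u)}\mathcal L'_u(x,\lambda,u).\tag{1.2}$$

Under qualification and compactness assumptions, (1.2) is known for convex problems [13], when multipliers are unique [12, 17], and under strong second-order conditions [4]. See [7, Chap. 4] for an account and [2] for recent refinements.

Two other kinds of behavior are analyzed in [5], which extends results for nonlinear programs such as [11]. Under a weak second-order condition, the derivative can be smaller than the right side of (1.2). When there is no multiplier, the value can vary like $\sqrt t$. Both expansions in [5] require a second-order sufficient condition. They also require a polyhedricity hypothesis, which closes a gap caused by the curvature of $K$. Later work replaced polyhedricity by second-order regularity [6, 7]. For a general $K$ neither expansion need exist (see §4.3).

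We ask what happens along a typical family when nothing is assumed about $K$. Genericity theorems for a single problem [8, 21] give information only at almost every $u$, so they miss the degenerate parameters that a family cannot avoid. All parameters of a generic family are described in [14] for finitely many smooth constraints, and in [15] for semi-infinite programs with smoothly described index sets. For semialgebraic inequalities, [3] shows that the qualification condition fails at only finitely many levels of a uniform relaxation. These works rely on stratifications, which a general convex set does not have.

The main results are Theorems 3.7 and 4.4. In both, $Y$ and $K$ are arbitrary.

Theorem 3.7 assumes bounded feasible sets and a Legendre-type condition, which is automatic when $\dim X<\infty$. For almost every $c$, formula (1.2) then holds at every $u$ where the solutions satisfy $(DCQ)$ and the lower right Dini derivative of $v$ is finite. Thus one perturbation of the cost removes the first of the two phenomena of [5] at all parameters simultaneously. Where the solutions satisfy $(CQ)$, both $v'$ and the solution path have locally bounded variation.

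The second phenomenon cannot be removed, and Theorem 4.4 describes it for $X=\mathbb R^n$ and bounded feasible sets. We assume only

$$(JCQ)\qquad 0\in\operatorname{int}[G(z)+G'(z)Z-K]\quad\text{at every feasible } z,$$

and replace $G(x,u)$ by $G(x,u+\langle a,x\rangle)$. For almost every $a$, condition $(CQ)$ fails at only finitely many points. For almost every $c$, if the solutions of $(P_{u_0+t})$ converge to one of them, then

$$v(u_0+t)=v(u_0+)-\sqrt{2t\langle Hg,g\rangle}+o(\sqrt t).$$

Here $g$ is the gradient of the cost, and $H$ is a positive semidefinite matrix, possibly zero, determined by the constraints. The solutions have a matching expansion. We do not prove this second theorem for infinite-dimensional $X$.

The proofs use the area formula in place of transversality. The generic second-order structure on which they rest is due to Rockafellar [19] for convex functions and to Fu [10] for sets of positive reach. The count in Proposition 3.1 is in the spirit of Banach's indicatrix. The main new step is Lemma 3.4, which handles all parameters with nonunique multipliers at once.

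Section 2 collects the tools. Section 3 treats the first-order expansion, and §4 treats the square root expansion and gives three examples. The appendix gives conditions for $(JCQ)$ and shows that it is generic when $X$ and $Y$ are finite dimensional.

## 2. Error bounds and weakly convex functions

Put $\Gamma:=G^{-1}(K)$, $e:=(0,1)\in Z$, and

$$\psi(z):=\operatorname{dist}(G(z),K)=\sup_{\|\lambda\|\le1}\Big[\langle\lambda,G(z)\rangle-\sup_{y\in K}\langle\lambda,y\rangle\Big].\tag{2.1}$$

We use three instances of Robinson's stability theorem [18], [7, Thm. 2.87]. Let $\bar z=(\bar x,\bar u)\in\Gamma$. In each case the statement holds for some constant $\kappa$ and all $z=(x,u)$ near $\bar z$.

- (R1) Under $(CQ)$ at $\bar z$, some $(x',u)\in\Gamma$ lies within $\kappa\psi(z)$ of $z$.
- (R2) Under $(DCQ)$ at $\bar z$, if $u=\bar u$, some $(x',u')\in\Gamma$ with $u'\ge\bar u$ lies within $\kappa\psi(z)$ of $z$.
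- (R3) Under $(JCQ)$, some point of $\Gamma$ lies within $\kappa\psi(z)$ of $z$.

By the generalized open mapping theorem [7, §2.3], the three qualification conditions are unchanged if the increment in $X$ or $Z$ is restricted to a small ball.

A proper lower semicontinuous function $\Phi:Z\to\mathbb R\cup\{\infty\}$ is *weakly convex* if $\varphi:=\Phi+\frac\rho2\|\cdot\|^2$ is convex for some $\rho>0$. Its Fréchet subdifferential is $\partial\Phi(z)=\partial\varphi(z)-\rho z$, and has a closed graph.

For the rest of this section $Z$ is finite dimensional. Given any function $\Phi$ finite at $z_0$, and $\zeta\in Z$, put

$$\Delta_t(h):=\frac{\Phi(z_0+th)-\Phi(z_0)-t\langle\zeta,h\rangle}{t^2}.$$

**Definition 1.** Let $Q$ be a quadratic form on a subspace $T$ of $Z$. We say that $\Phi$ has *second-order part* $(T,Q)$ at $(z_0,\zeta)$ if $\Delta_t$ epi-converges, as $t\downarrow0$, to the function equal to $Q/2$ on $T$ and to $\infty$ elsewhere. This means:

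- (Q1) If $t_j\downarrow0$, $h_j\to h$ and $\limsup\Delta_{t_j}(h_j)\le\beta<\infty$, then $h\in T$ and $Q(h)\le2\beta$.
- (Q2) For each $h\in T$ there are $h_t\to h$ with $\Delta_t(h_t)\to Q(h)/2$.

The form on $T=\{0\}$ counts as nondegenerate and positive definite. The definition has the following consequence.

- (Q3) If $Q$ is nondegenerate, then $z_0$ is a local minimizer of $\Phi-\langle\zeta,\cdot\rangle$ if and only if $Q$ is positive definite. In that case this function grows at least quadratically near $z_0$.

Indeed, local minimality gives $Q\ge0$ by (Q2). Failure of quadratic growth gives a unit vector $h\in T$ with $Q(h)\le0$ by (Q1).

Now let $\Phi$ be weakly convex with bounded domain. Increase $\rho$ so that $\varphi$ is strongly convex with modulus 1. Then $J:=\nabla\varphi^*$ is defined on all of $Z$, and is bounded, monotone and 1-Lipschitz. Moreover

$$\zeta\in\partial\Phi(z)\iff z=J(\zeta+\rho z).\tag{2.2}$$

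Let $m(\zeta)$ be the number of points $z$ satisfying (2.2). We call $\zeta$ *regular* if $m(\zeta)<\infty$ and, for each such $z$, the map $J$ is differentiable at $\zeta+\rho z$ and $1/\rho$ is not an eigenvalue of its derivative.

**Lemma 2.1.** *The function $m$ is locally integrable, and almost every $\zeta$ is regular. If $\zeta\in\partial\Phi(z_0)$ is regular and $w_0:=\zeta+\rho z_0$, then $\Phi$ has at $(z_0,\zeta)$ the nondegenerate second-order part*

$$T=\operatorname{range}J'(w_0),\qquad Q(h)=\langle (J'(w_0)|_T)^{-1}h,h\rangle-\rho\|h\|^2.$$

*Proof.* The map $M(w):=w-\rho J(w)$ is Lipschitz and proper, and $m(\zeta)$ is the cardinality of $M^{-1}(\zeta)$. The area formula [1, §2.10] shows that $m$ is locally integrable. With Rademacher's theorem, it also shows that the points where $M$ has no invertible derivative have a null image.

Since $J$ is the gradient of a convex function, $J'(w_0)$ is symmetric and positive semidefinite. The conjugate of $\Delta_t+\frac\rho2\|\cdot\|^2$ is

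$$\eta\mapsto t^{-2}[\varphi^*(w_0+t\eta)-\varphi^*(w_0)-t\langle z_0,\eta\rangle],$$

which converges locally uniformly to $\frac12\langle J'(w_0)\eta,\eta\rangle$. Conjugation preserves epi-convergence of convex functions [20, Thm. 11.34]. This gives $(T,Q)$, and $Q$ is nondegenerate because $1/\rho$ is not an eigenvalue. □

## 3. The first-order expansion

Throughout, $I$ is a bounded open interval. A function defined almost everywhere on $I$ is said to have bounded variation if it agrees almost everywhere with one that has. A Lipschitz function whose derivative has bounded variation is a difference of two convex functions.

### 3.1. Marginal functions in finite dimension

Let $X=\mathbb R^n$. Let $\Phi$ be weakly convex with domain $D\times\bar I$, where $D$ is bounded, and suppose that $\Phi(x,\cdot)$ is $\ell$-Lipschitz on $\bar I$ for every $x\in D$. Put

$$\Phi_c(x,u):=\Phi(x,u)-\langle c,x\rangle,\qquad V(c,u):=\min_x\Phi_c(x,u).$$

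The function $V$ is Lipschitz on $X\times\bar I$, concave in $c$, and $\ell$-Lipschitz in $u$.

**Proposition 3.1.** *For almost every $c$:*

*(i) the derivative of $V(c,\cdot)$ has bounded variation on $I$;*

*(ii) the minimizer of $\Phi_c(\cdot,u)$ is unique for almost every $u$, and has bounded variation as a function of $u$.*

*Proof.* (i) Take $u_0<\dots<u_r$ in $\bar I$, and let $\sigma_i\in[-\ell,\ell]$ be the slope of the chord of $V(c,\cdot)$ over $[u_{i-1},u_i]$. Suppose that $\sigma_i<s<\sigma_{i+1}$. Then $V(c,u)-su$ is smaller at $u_i$ than at $u_{i\pm1}$, so it has a local minimizer $u\in(u_{i-1},u_{i+1})$. If $x$ attains $V(c,u)$, then $(c,s)\in\partial\Phi(x,u)$.

For a given $s$, two consecutive indices cannot both satisfy $\sigma_i<s<\sigma_{i+1}$. The corresponding open intervals are therefore disjoint, and there are at most $m(c,s)$ of them. Integration in $s$ gives $\sum_i(\sigma_{i+1}-\sigma_i)^+\le\int_{-\ell}^\ell m(c,s)\,ds$. Hence

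$$\sum_i|\sigma_{i+1}-\sigma_i|\le\beta(c):=2\ell+2\int_{-\ell}^{\ell}m(c,s)\,ds.\tag{3.1}$$

Passing to the limit in piecewise affine interpolants, we see that the distributional second derivative of $V(c,\cdot)$ has total mass at most $\beta(c)$. By Lemma 2.1, $\beta$ is locally integrable. This proves (i).

(ii) For $\theta\in X$, the function $\Phi(x,u)-u\langle\theta,x\rangle$ satisfies the same hypotheses as $\Phi$, and its marginal function is $V(c+u\theta,u)$. Integrating its estimate (3.1) in $c$, we find that the second derivative of $V$ in the direction $(\theta,1)$ is a finite measure on each bounded open subset of $X\times I$. Subtracting the derivatives in the directions $(\theta,1)$ and $(-\theta,1)$ gives the same conclusion for $\partial_u\langle\theta,\nabla_cV\rangle$.

By slicing [1, Thm. 3.103], $\nabla_cV(c,\cdot)$ has bounded variation for almost every $c$. Wherever $\nabla_cV(c,u)$ exists, the minimizer is unique and equals $-\nabla_cV(c,u)$. Fubini's theorem completes the proof. □

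We turn to the formula for the derivative. Call $z_0=(x_0,u_0)$ an *optimal pair* if $u_0\in I$ and $x_0$ minimizes $\Phi_c(\cdot,u_0)$. For such a pair,

$$\Phi_c(x,u)\ge\Phi_c(z_0)-\ell|u-u_0|\quad\text{for all }(x,u).\tag{3.2}$$

Define

$$\Sigma(z_0):=\{s:(c,s)\in\partial\Phi(z_0)\},\qquad \Theta(z_0):=\liminf_{x\to x_0,\ t\downarrow0}\frac{\Phi_c(x,u_0+t)-\Phi_c(z_0)}t.$$

The set $\Sigma(z_0)$ is an interval. In the definition of $\Theta$, the point $x$ may approach $x_0$ arbitrarily slowly compared with $t$.

**Proposition 3.2.** *For almost every $c$, we have $\Theta(z_0)\ge s$ for every optimal pair $z_0$ and every $s\in\Sigma(z_0)$.*

This follows at once from the next two lemmas. The first is a form of the classical lower estimate of [12, 17]. The second covers the case where $\Sigma(z_0)$ has positive length.

**Lemma 3.3.** *For any $c$, if $z_0$ is an optimal pair and $\Sigma(z_0)=\{s_0\}$, then $\Theta(z_0)\ge s_0$.*

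*Proof.* Otherwise there are $s<s_0$ and $z_j\to z_0$, with $u_j>u_0$, such that $\Phi_c(z_j)-s(u_j-u_0)<\Phi_c(z_0)$. Let $z_j'$ minimize

$$\Phi_c(x,u)-s(u-u_0)+\|x-x_j\|^2\quad\text{on }X\times[u_0,u_j].$$

The minimum is less than $\Phi_c(z_0)$. By (3.2), $u_j'>u_0$ and $\|x_j'-x_j\|^2\le(\ell+|s|)(u_j-u_0)$, so $z_j'\to z_0$. The optimality condition gives

$$(c-2(x_j'-x_j),\,s_j)\in\partial\Phi(z_j')\quad\text{for some }s_j\le s.$$

Also $|s_j|\le\ell$, because $u'_j\in I$. A cluster point of $(s_j)$ is an element of $\Sigma(z_0)$ smaller than $s_0$, a contradiction. □

**Lemma 3.4.** *For almost every $c$, each optimal pair $z_0$ is a local minimizer of $\Phi_c(x,u)-su$, jointly in $(x,u)$, for almost every $s\in\Sigma(z_0)$.*

*Proof.* For rationals $\tau_1<\tau_2$ consider the closed set

$$W:=\{\xi\in X:\ J(\xi,\cdot)\text{ is constant on }[\tau_1,\tau_2]\},$$

and denote the constant value by $(\hat x(\xi),\hat u(\xi))$. The map $\hat x$ is 1-Lipschitz. Monotonicity of $J$, applied to $(\xi,\tau_1),(\xi',\tau_2)$ and to $(\xi,\tau_2),(\xi',\tau_1)$, gives

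$$(\tau_2-\tau_1)\,|\hat u(\xi)-\hat u(\xi')|\le\|\xi-\xi'\|^2\qquad(\xi,\xi'\in W).\tag{3.3}$$

Let $\xi_0\in W$ be a Lebesgue density point of $W$, so that $\operatorname{dist}(\xi,W)=o(\|\xi-\xi_0\|)$. We claim that

$$\hat u(\xi)-\hat u(\xi_0)=o(\|\xi-\xi_0\|^2)\qquad(\xi\in W,\ \xi\to\xi_0).\tag{3.4}$$

Fix an integer $r$, divide $[\xi_0,\xi]$ into $r$ equal parts, and replace each division point by a nearest point of $W$. Consecutive points are at distance at most $(1/r+o(1))\|\xi-\xi_0\|$. Summing (3.3) along this chain gives

$$(\tau_2-\tau_1)|\hat u(\xi)-\hat u(\xi_0)|\le(1/r+o(1))\|\xi-\xi_0\|^2.$$

As $r$ is arbitrary, (3.4) follows.

The points of $W$ that are not density points form a null set, and so does their image under the Lipschitz map $\xi\mapsto\xi-\rho\hat x(\xi)$. We take $c$ outside these images for all rational $\tau_1<\tau_2$, and such that $(c,s)$ is regular for almost every $s$. This excludes only a null set.

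Let $z_0$ be an optimal pair, and let $s$ be an interior point of $\Sigma(z_0)$ with $(c,s)$ regular. Put $w_0=(\xi_0,\tau):=(c,s)+\rho z_0$. Choose rationals $\tau_1<\tau<\tau_2$ in $\Sigma(z_0)+\rho u_0$. By (2.2), $\xi_0$ belongs to the corresponding set $W$ and $(\hat x(\xi_0),\hat u(\xi_0))=z_0$. Since $c=\xi_0-\rho\hat x(\xi_0)$, our choice of $c$ makes $\xi_0$ a density point.

We have $J'(w_0)e=0$. By symmetry, a unit eigenvector of $J'(w_0)$ with eigenvalue $\mu>0$ has the form $(\eta,0)$. Choose $\xi_t\in W$ with $\xi_t=\xi_0+t\eta+o(t)$, and put $w_t:=(\xi_t,\tau)$ and $z_t=(x_t,u_t):=J(w_t)$. Differentiability of $J$ and (3.4) give

$$z_t=z_0+t\mu(\eta,0)+o(t),\qquad u_t-u_0=o(t^2).$$

By Fenchel's equality at $w_t$ and $w_0$,

$$\begin{aligned}\varphi(z_t)-\varphi(z_0)-\langle w_0,z_t-z_0\rangle&=\langle w_t-w_0,z_t-z_0\rangle-[\varphi^*(w_t)-\varphi^*(w_0)-\langle z_0,w_t-w_0\rangle]\\&=\tfrac12\mu t^2+o(t^2).\end{aligned}$$

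Subtracting $\frac\rho2\|z_t-z_0\|^2$, we obtain

$$\Phi_c(z_t)-\Phi_c(z_0)-s(u_t-u_0)=\tfrac12\mu(1-\rho\mu)t^2+o(t^2).$$

By (3.2), the left side is at least $-(\ell+|s|)|u_t-u_0|=o(t^2)$. Hence $\rho\mu\le1$, and regularity makes the inequality strict. The form $Q$ of Lemma 2.1 is therefore positive definite, and (Q3) gives the conclusion. □

### 3.2. Problems in Hilbert space

We return to $(P_u)$. "Almost every $c\in X$" now means every $c$ outside a set that is null for all nondegenerate Gaussian measures. In finite dimension this is the Lebesgue notion. We assume the following.

(H1) There is a closed ball $B\subset X$ whose interior contains $F(u)$ for all $u\in\bar I$.

(H2) The derivative $f'$ is bounded on $B\times\bar I$. There are $\alpha>0$ and a compact linear operator $R$ from $Z$ to a Banach space such that, for $z\in B\times\bar I$ and $h\in Z$,

$$f''(z)hh\ge\alpha\|h\|^2-\|Rh\|^2,\qquad\|G''(z)hh\|\le\|Rh\|^2.$$

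Condition (H2) always holds when $\dim X<\infty$. It also holds when

$$f(x,u)=\alpha\|x\|^2+f_0(Ax,u),\qquad G(x,u)=(x,G_0(Ax,u)),$$

with $A$ compact and linear and $f_0,G_0$ of class $C^2$. This is a common form for control problems with a quadratic control cost and constraints on both the control and the state.

For each integer $k\ge0$, let $\Phi^k$ equal $f+k\psi$ on $B\times\bar I$ and $\infty$ elsewhere. It is Lipschitz on its domain.

**Lemma 3.5.** *Assume (H1) and (H2).*

*(i) Each $\Phi^k$ is weakly convex and sequentially weakly lower semicontinuous. If $z_j\rightharpoonup z$ in $B\times\bar I$ and $\limsup\Phi^k(z_j)\le\Phi^k(z)$, then $z_j\to z$ in norm.*

*(ii) For almost every $c\in X$, the conclusions of Propositions 3.1 and 3.2 hold for every $\Phi^k$.*

*Proof.* Fix $k$ and a nondegenerate Gaussian measure. Let $P$ be the orthogonal projection onto the span $X_0$ of the first $n$ eigenvectors of its covariance, and put $\tilde P(x,u):=(Px,u)$. Since $R$ is compact, we can choose $n$ so that $2(1+k)\|R-R\tilde P\|^2\le\alpha/2$.

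Put $\rho:=2(1+k)\|R\|^2$. For $\|\lambda\|\le k$, the Hessian of $f+\langle\lambda,G\rangle+\frac\rho2\|\tilde P\cdot\|^2$ is at least $\alpha/2$ on $B\times\bar I$. By (2.1), the function

$$\varphi^k:=\Phi^k+\tfrac\rho2\|\tilde P\cdot\|^2$$

is strongly convex with modulus $\alpha/2$. As $\tilde P$ has finite rank, $\Phi^k-\frac\alpha4\|\cdot\|^2$ is sequentially weakly lower semicontinuous. This proves (i).

For (ii), write $c=c_0+c_1$ with $c_0\in X_0$ and $c_1\perp X_0$, and fix $c_1$. The function

$$\bar\Phi(\xi,u):=\min\{\Phi^k(x,u)-\langle c_1,x\rangle:\ Px=\xi\}$$

satisfies the hypotheses of §3.1 on $X_0\times\mathbb R$. Indeed, it is weakly convex because $\varphi^k$ is convex, and lower semicontinuous by weak compactness. Take $c_0$ for which Propositions 3.1 and 3.2 hold for $\bar\Phi$. We transfer their conclusions to $\Phi^k$.

The marginal functions of $\bar\Phi_{c_0}$ and $\Phi^k_c$ coincide. Call this function $v_k$. It satisfies Proposition 3.1(i).

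Let $z=(x,u)$ be an optimal pair for $\Phi^k_c$, and let $s\in\Sigma(z)$. Convexity of $\varphi^k$ gives

$$\Phi^k_c(z')\ge\Phi^k_c(z)+s(u'-u)-\tfrac\rho2\|\tilde P(z'-z)\|^2\quad\text{for all }z'.$$

The point $\tilde Pz$ is an optimal pair for $\bar\Phi_{c_0}$, and minimizing over the fibers of $P$ shows that $(c_0,s)\in\partial\bar\Phi(\tilde Pz)$. Since $\Phi^k_c\ge\bar\Phi_{c_0}\circ\tilde P$, with equality at $z$, we get $\Theta(z)\ge s$.

For almost every $u$, the reduced minimizer $\xi(u)$ is unique and $v_k'(u)$ exists. Any minimizer $x$ of $\Phi^k_c(\cdot,u)$ then satisfies $(c,v_k'(u))\in\partial\Phi^k(x,u)$, because $\Phi^k_c\ge v_k$ with equality at $(x,u)$. Thus

$$(x,u)=\nabla(\varphi^k)^*\big(c+\rho\xi(u),\ v_k'(u)+\rho u\big).$$

The map $\nabla(\varphi^k)^*$ is Lipschitz, so $x$ is unique and has bounded variation.

It remains to apply Fubini's theorem in $(c_0,c_1)$. For this we check that each conclusion fails on a measurable set of $c$.

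For Proposition 3.1(i), the supremum over partitions of the left side of (3.1) is lower semicontinuous in $c$.

For Proposition 3.1(ii), part (i) shows that the set of minimizers is compact and upper semicontinuous in $(c,u)$. So the minimizer $x(c,u)$ is unique on a Borel set and is continuous there. Bounded variation is the Borel condition that $t^{-1}\int\|x(c,u+t)-x(c,u)\|\,du$ be bounded over rational $t>0$, the integral being over $u,u+t\in I$.

For Proposition 3.2, $\Theta$ is a Borel function of $(c,z)$, being an increasing limit of upper semicontinuous functions. The exceptional set is thus the projection of a Borel set of triples $(c,z,s)$, and is universally measurable [16, §21].

A countable union over $k$ finishes the proof. □

**Lemma 3.6.** *Assume (H1) and (H2). Let $k_j\to\infty$, $u_j\to u_0\in I$, and $\limsup\Phi_c^{k_j}(x_j,u_j)\le v(u_0)<\infty$. Then a subsequence of $(x_j)$ converges in norm to a point of $S(u_0)$. In particular $S(u_0)\neq\emptyset$ whenever $F(u_0)\ne\emptyset$.*

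*Proof.* We may assume that $x_j\rightharpoonup\bar x$. Lemma 3.5(i) gives $\Phi^k_c(\bar x,u_0)\le v(u_0)$ for every $k$, so $\bar x\in S(u_0)$. Then $\limsup\Phi^0_c(x_j,u_j)\le\Phi^0_c(\bar x,u_0)$, and the convergence is in norm. The last statement follows by taking a minimizing sequence. □

We can now prove the main result of this section.

**Theorem 3.7.** *Let $K$ be any closed convex subset of $Y$, and assume (H1) and (H2). For almost every $c\in X$, the following statements hold at every $u_0\in I$ with $F(u_0)\ne\emptyset$.*

*(a) If $(DCQ)$ holds at each point of $S(u_0)$ and $\liminf_{t\downarrow0}(v(u_0+t)-v(u_0))/t>-\infty$, then the right derivative of $v$ at $u_0$ exists and is given by (1.2).*

*(b) If $(CQ)$ holds at each point of $S(u_0)$, then $v$ is a difference of two convex functions near $u_0$, and*

$$\lim_{t\downarrow0}\frac{v(u_0\pm t)-v(u_0)}t=\min_{x\in S(u_0)}\ \sup_{\lambda\in\Lambda(x,u_0)}\pm\mathcal L'_u(x,\lambda,u_0).$$

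*Moreover, near $u_0$ the solution is unique for almost every $u$ and has bounded variation.*

*Proof.* Take $c$ as in Lemma 3.5(ii), both for the given family and for the one obtained by changing $u$ to $-u$. Let $\ell$ be a Lipschitz constant of $f_c$ on $B\times\bar I$.

(a) There is $M\ge0$ with $v(u_0+t)\ge v(u_0)-Mt$ for small $t\ge0$. We claim that

$$\min_x\Phi^k_c(x,u_0)=v(u_0)\quad\text{for all large }k.\tag{3.5}$$

Otherwise there are $x_k$ with $\Phi^k_c(x_k,u_0)<v(u_0)$ for all $k$. By Lemma 3.6, a subsequence converges to a solution. By (R2), there are feasible points $(x_k',u_0+t_k)$, with $t_k\ge0$, within $\kappa\psi(x_k,u_0)$ of $(x_k,u_0)$. For large $k$ in the subsequence,

$$v(u_0)\le f_c(x_k',u_0+t_k)+Mt_k\le f_c(x_k,u_0)+(\ell+M)\kappa\,\psi(x_k,u_0)\le\Phi^k_c(x_k,u_0).$$

This contradiction proves (3.5).

Let $t_j\downarrow0$ realize the lower Dini derivative, which we denote by $\beta$. By (1.1), $\limsup v(u_0+t_j)\le v(u_0)$. By Lemma 3.6 we may choose $x_j\in S(u_0+t_j)$ converging, along a subsequence, to some $x_0\in S(u_0)$.

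Let $\lambda\in\Lambda(x_0,u_0)$, and take $k\ge\|\lambda\|$ satisfying (3.5). Then $z_0=(x_0,u_0)$ is an optimal pair for $\Phi^k_c$. The inequality $k\psi(z)\ge\langle\lambda,G(z)-G(z_0)\rangle$ shows that $\mathcal L'_u(x_0,\lambda,u_0)\in\Sigma(z_0)$. Since $\Phi^k_c=f_c$ at feasible points, Lemma 3.5(ii) gives

$$\beta\ge\Theta(z_0)\ge\mathcal L'_u(x_0,\lambda,u_0).$$

Taking the supremum over $\lambda$ and comparing with (1.1), which holds at every solution, proves (1.2).

(b) We claim that for some $k$ and all $u$ near $u_0$, every minimizer of $\Phi^k_c(\cdot,u)$ is feasible. Otherwise there are $u_k\to u_0$ and infeasible minimizers $x_k$ of $\Phi^k_c(\cdot,u_k)$. We have $\Phi^k_c(x_k,u_k)\le v(u_k)$, and $\limsup v(u_k)\le v(u_0)$ by (R1). So a subsequence of $(x_k)$ converges to a solution. By (R1) at that solution, there are $x_k'\in F(u_k)$ with

$$f_c(x_k',u_k)\le f_c(x_k,u_k)+\ell\kappa\,\psi(x_k,u_k).$$

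For $k>\ell\kappa$ this contradicts the minimality of $x_k$.

Thus, near $u_0$, the problem $(P_u)$ has the same value and solutions as the minimization of $\Phi^k_c(\cdot,u)$. Lemma 3.5(ii) gives the statements on the structure of $v$ and of the solutions. In particular $v$ is Lipschitz near $u_0$, so (a) applies in both directions. □

## 4. The square root expansion

In this section $X=\mathbb R^n$ and $(JCQ)$ holds.

### 4.1. Singular points of the constraints

For $z\in\Gamma$ put $N(z):=G'(z)^*N_K(G(z))$. Taylor's formula gives, for $\zeta\in N(z)$,

$$\langle\zeta,z'-z\rangle\le O(\|z'-z\|^2)\qquad(z'\in\Gamma,\ z'\to z).\tag{4.1}$$

We call $z$ *singular* if $e\in N(z)$ or $-e\in N(z)$. The first part of the next lemma says that $\Gamma$ locally has positive reach [9].

**Lemma 4.1.** *Let $z\in\Gamma$.*

*(i) There is an open ball $U$ about $z$ on which $\operatorname{dist}(\cdot,\Gamma)\le\kappa\psi$ and the nearest point map $\pi$ onto $\Gamma$ is single valued and continuous. There is a constant $C$ such that $\pi$ moves each point of a segment $[z',z'']$, with $z',z''\in\Gamma\cap U$, by at most $C\|z'-z''\|^2$.*

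*(ii) If $e\notin N(z)$, then $(DCQ)$ holds at $z$, and there is $h^+$ with $\langle e,h^+\rangle>0$ and $\pi(z+th^+)=z+th^++O(t^2)$ as $t\downarrow0$.*

*(iii) Condition $(CQ)$ fails at $z$ if and only if $z$ is singular.*

*Proof.* (i) The error bound is (R3). By (2.1), $\psi$ is weakly convex on balls. It vanishes at $z'$ and $z''$, so it is $O(\|z'-z''\|^2)$ on the segment between them. This gives $C$.

Suppose that a point close to $z$ has two nearest points $z'\ne z''$, at distance $r$. Its distance to their midpoint is at most $r-\|z'-z''\|^2/(8r)$. If $8Cr<1$, its distance to $\Gamma$ is then less than $r$, which is absurd. So $\pi$ is single valued, and hence continuous, on a smaller ball.

(ii) By $(JCQ)$ and convex subdifferential calculus, $N(z)$ is the normal cone at $0$ to the convex set $D_z:=\{h:G(z)+G'(z)h\in K\}$. Thus some $h^+\in D_z$ has $\langle e,h^+\rangle>0$. We have $\psi(z+th^+)=O(t^2)$, which gives the estimate on $\pi$.

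Every sufficiently small $y\in Y$ belongs to $G(z)+G'(z)h-K$ for some $h$ with $\|h\|<\langle e,h^+\rangle$. Then

$$y/2\in G(z)+G'(z)(h+h^+)/2-K,$$

and the last coordinate of $h+h^+$ is positive. This is $(DCQ)$.

(iii) If $z$ is not singular, the last coordinates of the points of $D_z$ fill a neighborhood of $0$. In the preceding argument we can then replace $h^+$ by a point of $D_z$ whose last coordinate is opposite to that of $h$. This gives $(CQ)$. If $z$ is singular, some nonzero $\lambda\in N_K(G(z))$ satisfies $G'_x(z)^*\lambda=0$, which contradicts $(CQ)$. □

**Definition 2.** The constraints are *nondegenerate* if bounded sets contain only finitely many singular points and, whenever $\zeta\in\{e,-e\}\cap N(z)$, the indicator function of $\Gamma$ has a nondegenerate second-order part at $(z,\zeta)$.

The next proposition is essentially Fu's theorem that almost every height function on a set of positive reach is a Morse function [10]. We prove the form that we need.

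**Proposition 4.2.** *For almost every $a\in X$, the map $G_a(x,u):=G(x,u+\langle a,x\rangle)$ satisfies $(JCQ)$ and defines nondegenerate constraints.*

*Proof.* Cover $\Gamma$ by countably many balls $U$ as in Lemma 4.1. By Lemma 2.1, almost every $\zeta$ is regular for all the functions equal to $k\psi$ on some $\bar U$ and to $\infty$ elsewhere, with $k\in\mathbb N$. Fix such a $\zeta$, a ball $U$, and $k>\kappa\|\zeta\|$.

Let $z\in\Gamma\cap U$ and $\zeta\in N(z)$. Applying (4.1) to $\pi(z')$ gives, for all $z'$ near $z$,

$$\langle\zeta,z'-z\rangle\le\kappa\|\zeta\|\,\psi(z')+O(\|z'-z\|^2).\tag{4.2}$$

Hence $\zeta\in\partial(k\psi)(z)$. So $U$ contains only finitely many such $z$, and at each of them $k\psi$ has a nondegenerate second-order part $(T,Q)$.

The indicator of $\Gamma$ has the same second-order part. It inherits (Q1) because it dominates $k\psi$. For (Q2), take the vectors $h_t$ provided for $k\psi$. By (4.2), $\psi(z+th_t)=O(t^2)$. Replacing $z+th_t$ by its projection on $\Gamma$ therefore changes $h_t$ by $O(t)$. It does not increase $k\psi-\langle\zeta,\cdot\rangle$, because $k>\kappa\|\zeta\|$. Together with (Q1), this proves (Q2).

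The finiteness and the second-order property just obtained are invariant under positive scaling of $\zeta$. By Fubini's theorem they hold for both vectors $\zeta=\pm(-a,1)$, for almost every $a$. Finally $G_a=G\circ L$, where $L(x,u):=(x,u+\langle a,x\rangle)$ is a linear isomorphism with $L^*(-a,1)=e$. This change of variables gives the result. □

Assume now that the constraints are nondegenerate. We call a local minimizer of the coordinate $u$ on $\Gamma$ a *birth point*, and a local maximizer a *death point*. Both are singular, by Lemma 4.1(ii) and its version with $u$ reversed. By (Q3) they are strict local extrema.

Suppose that $-e\in N(z_0)$, with second-order part $(T,Q)$. Then (Q2) provides, for each $h\in T$, points

$$z_t=z_0+th+o(t)\in\Gamma\quad\text{with}\quad u_t=u_0+\tfrac12t^2Q(h)+o(t^2).\tag{4.3}$$

In particular $T\subset X\times\{0\}$, and we regard $T$ as a subspace of $X$.

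**Lemma 4.3.** *If a singular point $z_0$ is neither a birth point nor a death point, there is a nonzero $h\in X$ with $\operatorname{dist}(x_0\pm th,F(u_0))=o(t)$.*

*Proof.* We may assume that $z_0=0$ and, reversing $u$ if necessary, that $-e\in N(0)$. By (Q3), $Q$ takes a negative value.

Say that $h\in X$ is *crossed* if, for each $\varepsilon>0$ and all small $t>0$, the ball of radius $\varepsilon t$ about $(th,0)$ contains points of $\Gamma$ with $u<0$ and with $u>0$. Projecting the segment between two such points on $\Gamma$ gives a path that meets $\{u=0\}$. By Lemma 4.1(i), a crossed $h$ thus satisfies $\operatorname{dist}(th,F(0))=o(t)$. It suffices to find $h\neq0$ such that $h$ and $-h$ are crossed.

*Case 1: $Q$ is indefinite.* Take $h\ne0$ with $Q(h)=0$. By nondegeneracy, $Q$ takes both signs arbitrarily near $h$ and $-h$, and (4.3) applies.

*Case 2: $Q$ is negative definite and $e\notin N(0)$.* Let $h\in T$ be nonzero. The points $z_t$ of (4.3) have $u<0$. Take $h^+$ from Lemma 4.1(ii), and project on $\Gamma$ the midpoint of $z_{2t}$ and $\pi(2\varepsilon th^+)$. The result is $t(h,0)+\varepsilon th^++o(t)$, which has $u>0$. So every nonzero $h\in T$ is crossed.

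*Case 3: $Q$ is negative definite and $e\in N(0)$.* Let $(T',Q')$ be the second-order part for $e$. Since $0$ is not a death point, $Q'(h)<0$ for some $h\in T'$. By (Q2), there are points $th+o(t)$ of $\Gamma$ with $u=-\frac12t^2Q'(h)+o(t^2)>0$. Applying (Q1) for $(T,Q)$ to these points gives $h\in T$. Now (4.3) supplies points with $u<0$. The same argument applies to $-h$. □

At a birth point $Q$ is positive definite. We denote by $H$ the symmetric operator on $X$ that vanishes on $T^\perp$ and, on $T$, inverts the operator representing $Q$. It is positive semidefinite and depends only on the constraints and the point.

### 4.2. Expansion of the cost and of the solutions

The next theorem covers every parameter. We state it for increasing $u$. The statement for decreasing $u$ is symmetric.

**Theorem 4.4.** *Let $X=\mathbb R^n$, let $K$ be any closed convex subset of $Y$, and assume $(JCQ)$. For almost every $a$, the family obtained by replacing $G$ with $G_a$ has the following properties on any interval $I$ on which it satisfies (H1).*

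*Condition $(CQ)$ fails at only finitely many feasible points with $u\in I$. Let $E$ be the set of their parameters. Then, for every $f$ of class $C^2$ and almost every $c$:*

*(a) The conclusions of Theorem 3.7(b) hold at each $u_0\in I\setminus E$ with $F(u_0)\ne\emptyset$.*

*(b) Let $u_0\in E$. Then $F(u_0+t)$ is either empty for all small $t>0$ or nonempty for all small $t>0$. In the second case, all choices $x_t\in S(u_0+t)$ converge to the same local solution $x_0$ of $(P_{u_0})$. With $v_0:=f_c(x_0,u_0)$,*

$$\lim_{t\downarrow0}\frac{v(u_0+t)-v_0}t=\sup_{\lambda\in\Lambda(x_0,u_0)}\mathcal L'_u(x_0,\lambda,u_0)\in[-\infty,\infty).\tag{4.4}$$

*(c) Suppose in addition that $(CQ)$ fails at $z_0=(x_0,u_0)$, as it does when there is no multiplier. Then $z_0$ is a birth point. With $g:=f'_x(z_0)-c$,*

$$v(u_0+t)=v_0-\sqrt{2t\langle Hg,g\rangle}+o(\sqrt t),\qquad x_t=x_0+\sqrt t\,d+o(\sqrt t).\tag{4.5}$$

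*If $H\ne0$, then $Hg\ne0$ and $d=-\sqrt2\,Hg/\sqrt{\langle Hg,g\rangle}$. If $H=0$, then $d=0$.*

*Proof.* Take $a$ as in Proposition 4.2. The finiteness statement follows from Lemma 4.1(iii).

*Step 1: the limit of the feasible sets.* For $u_0\in E$, let $F^+$ consist of those $x\in F(u_0)$ for which $(x,u_0)$ is not a death point. We have removed finitely many isolated points of $F(u_0)$, so $F^+$ is compact. Every cluster point of $F(u_0+t)$ as $t\downarrow0$ belongs to $F^+$.

Conversely, let $x\in F^+$. There are points of $\Gamma$ with $u>u_0$ arbitrarily close to $(x,u_0)$. Projecting on $\Gamma$ the segments that join them to $(x,u_0)$ shows that $\operatorname{dist}(x,F(u_0+t))\to0$. Thus $F(u_0+t)$ is empty for small $t$ if $F^+$ is empty, and converges to $F^+$ in the Hausdorff distance otherwise.

*Step 2: the choice of $c$.* Each of the following requirements excludes only a null set.

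1. Theorem 3.7 holds for the family, and for each family obtained by adding a constraint $x\in B'$, where $B'$ is a closed ball with rational center and radius.
2. For each $u_0\in E$ with $F^+\neq\emptyset$, the function $f_c(\cdot,u_0)$ has a unique minimizer on $F^+$. This holds wherever the minimum value, a concave function of $c$, is differentiable.
3. At each point covered by Lemma 4.3, $\langle f'_x(z_0)-c,h\rangle\ne0$ for a fixed vector $h$ given by that lemma.
4. At each birth point with $H\ne0$, we have $H(f'_x(z_0)-c)\ne0$.

Requirement 1 gives (a). Let $u_0\in E$ with $F^+\neq\emptyset$, and let $x_0$ be the minimizer in requirement 2. By Step 1, $x_t\to x_0$.

Choose a rational ball $B'$ that contains $x_0$ in its interior and misses $F(u_0)\setminus F^+$. The problem restricted to $B'$ has the unique solution $x_0$ at $u_0$, and has the value $v(u_0+t)$ at $u_0+t$ for small $t>0$. The added constraint changes neither the multipliers nor the qualification conditions at $z_0$. If $(CQ)$ holds at $z_0$, requirement 1 therefore gives (4.4).

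Suppose from now on that $z_0$ is singular. It is not a death point. If it were not a birth point either, Lemma 4.3 and local optimality would give $\langle g,h\rangle=0$, contrary to requirement 3. So $z_0$ is a birth point.

*Step 3: the lower estimates.* By (Q3), $u-u_0$ grows quadratically on $\Gamma$ near $z_0$. Hence $d_t:=(x_t-x_0)/\sqrt t$ is bounded. For the indicator of $\Gamma$ and $\zeta=-e$ we have $\Delta_{\sqrt t}(d_t,\sqrt t)=1$. By (Q1), all cluster points of $d_t$ lie in

$$\mathcal E:=\{h\in T:\ Q(h)\le2\}.$$

Moreover

$$v(u_0+t)=v_0+\sqrt t\,\langle g,d_t\rangle+O(t).\tag{4.6}$$

For each $\lambda\in\Lambda(x_0,u_0)$, expansion of the Lagrangian also gives

$$v(u_0+t)\ge v_0+t\mathcal L'_u(x_0,\lambda,u_0)-O(\|x_t-x_0\|^2+t^2).\tag{4.7}$$

*Step 4: the case $H\ne0$.* By requirement 4, $\langle g,\cdot\rangle$ has a unique minimizer on $\mathcal E$. It is the vector $d$ of the statement, and it satisfies $Q(d)=2$ and $\langle g,d\rangle=-\sqrt{2\langle Hg,g\rangle}$.

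We construct feasible points in this direction by scaling it slightly, as in the restorability property of [5]. For $0<\varepsilon<1$, apply (4.3) at scale $\sqrt t$ to $(1\pm\varepsilon)d$. This gives two points of $\Gamma$ with

$$x=x_0+(1\pm\varepsilon)\sqrt t\,d+o(\sqrt t),\qquad u=u_0+(1\pm\varepsilon)^2t+o(t).$$

The projection on $\Gamma$ of the segment between them meets the level $u=u_0+t$. By Lemma 4.1(i), and because $\varepsilon$ is arbitrary,

$$\operatorname{dist}(x_0+\sqrt t\,d,\ F(u_0+t))=o(\sqrt t).$$

It follows that $v(u_0+t)\le v_0+\sqrt t\langle g,d\rangle+o(\sqrt t)$. By (4.6), every cluster point of $d_t$ minimizes $\langle g,\cdot\rangle$ on $\mathcal E$. Thus $d_t\to d$, which proves (4.5). Now (4.7) shows that there is no multiplier, so both sides of (4.4) equal $-\infty$.

*Step 5: the case $H=0$.* Here $\mathcal E=\{0\}$, so $d_t\to0$ and (4.5) follows from (4.6). The remainder in (4.7) is $o(t)$, which gives the lower bound in (4.4).

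If $e\in N(z_0)$, then (4.1) at $(x_t,u_0+t)$ would give $t\le o(t)$. So $e\notin N(z_0)$, and $(DCQ)$ holds by Lemma 4.1(ii). Estimate (1.1), applied to the problem restricted to $B'$, completes the proof of (4.4). □

*Remark.* The ellipsoid $\mathcal E$ plays the role of the feasible set of the subproblem $(\hat D)$ in [5]. It includes the contribution of the curvature of $K$, which is why no gap remains. The number $v_0$ can exceed $v(u_0)$, since the solution of $(P_{u_0})$ may lie at a death point.

### 4.3. Limits of the results

Let $\omega(y):=y^2(2+\sin\log|y|)$, with $\omega(0):=0$. This function is $C^1$ and convex, because $\omega''(y)=4+\sin\log|y|+3\cos\log|y|>0$ for $y\ne0$.

*Example 1: the cost must be perturbed.* Minimize $x_2$ subject to $(x_1,x_2)\in\operatorname{epi}\omega$, $x_2\ge u-x_1^2$ and $x\in[-1,1]^2$. At $u=0$ the unique solution is $0$, and $(CQ)$ holds there. For small $r>0$ and $u=r^2+\omega(r)$ we have $v(u)=\omega(r)$. Hence $v(u)/u$ oscillates between $1/2$ and $3/4$, and $v$ has no right derivative at $0$.

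*Example 2: with two parameters, the square root expansion fails for an open set of data.* For $p\in\mathbb R^2$, minimize $x\in[-1,1]$ subject to $(x,\ p_1+p_2x)\in\operatorname{epi}\omega$. Let $\tilde f$ and $\tilde G$ be any data sufficiently close to these in $C^2([-1,1]^3)$.

The map $(\tilde G_1,\tilde G_2,\partial_x\tilde G_2)$ is $C^1$-close to $(x,\ p_1+p_2x,\ p_2)$, so it has a zero $(x_0,p_0)$ near the origin. Put $h:=x-x_0$ and $p:=p_0+(t,0)$. At $t=0$ we have $|\tilde G_1|\ge|h|/2$ and $\tilde G_2\le h^2/8$, so $x_0$ is the only feasible point. Near $(h,t)=(0,0)$,

$$\tilde G_1=b_1h+O(t+h^2),\qquad\tilde G_2=b_2t+b_3h^2+o(t+h^2),$$

with $b_1,b_2$ close to 1 and $b_3$ close to 0.

For small $t>0$, the solution $x_0+h_t$ is the leftmost feasible point. It tends to $x_0$ and makes the constraint active, so

$$b_2t=\omega(b_1h_t)-b_3h_t^2+o(t+h_t^2).$$

Thus $|h_t|$ is of exact order $\sqrt t$. If $h_t/\sqrt t$ converged, this equation would force $\sin\log|b_1h_t|$ to converge. That is impossible when $h_t$ is equivalent to a nonzero multiple of $\sqrt t$. Since the value changes by $\tilde f'_x(x_0,p_0)h_t+O(t)$, it has no square root expansion.

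*Example 3: the case $H=0$ cannot be excluded, even when there is no multiplier.* We use a function that also appears in [8, §1]. Let $\chi$ be an increasing homeomorphism of $\mathbb R$ with $\chi'=0$ almost everywhere, and let $\omega_1$ be a primitive of $\chi^{-1}$. Take $G(x,u)=(x,u)$ and $K=\operatorname{epi}\omega_1$.

The constraint $G_a(x,u)\in K$ reads $\omega_1(x)-ax\le u$, and has a birth point at $x_0=\chi(a)$. If $\chi'(a)=0$, then $x-x_0=o(|\omega_1'(x)-a|)$. So $F(u_0+t)$ has length $o(\sqrt t)$ and $H=0$. Since $\omega_1$ is $C^1$, there is no multiplier when $g\ne0$. In this case the change of the value is $o(\sqrt t)$, while its right derivative is $-\infty$.

## 5. Appendix: Checking the joint constraint qualification

Condition $(JCQ)$ holds if $(DCQ)$ holds at every feasible point, for either direction of the parameter. In particular it holds when $G(x,u)=G_0(x)+uy_0$ and $y_0$ is interior to the recession cone of $K$. This covers the uniform relaxation of a semi-infinite system of inequalities with any compact index set.

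In finite dimension, $(JCQ)$ can be obtained by one more generic perturbation. Theorem 4.4 then requires no constraint qualification on the original data.

**Proposition 5.1.** *Let $Z=\mathbb R^r$ and $Y=\mathbb R^q$. For almost every pair $(A,b)\in\mathbb R^{q\times r}\times\mathbb R^q$, the map $z\mapsto G(z)+Az+b$ satisfies $(JCQ)$.*

*Proof.* If the condition fails at a feasible point $z$, separation gives $y\in K$ and a unit vector $\lambda\in N_K(y)$ such that

$$G(z)+Az+b=y,\qquad\lambda^{\top}(G'(z)+A)=0.$$

The point $w:=y+\lambda$ lies on $\{w:\operatorname{dist}(w,K)=1\}$. This is the boundary of a convex set with nonempty interior, so it is a Lipschitz hypersurface. Since $y$ is the projection of $w$ on $K$, both $y$ and $\lambda$ are Lipschitz functions of $w$.

Where $\lambda_i\ne0$, the two equations express $b$ and the $i$th row of $A$ as locally Lipschitz functions of $z$, $w$ and the other rows. These amount to

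$$r+(q-1)+(q-1)r=qr+q-1$$

real variables. The exceptional pairs $(A,b)$ are therefore covered by countably many Lipschitz images of subsets of $\mathbb R^{qr+q-1}$, and form a null set in $\mathbb R^{qr+q}$. □
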